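# The Likelihood of the Log-Log Plot of a Preferential Attachment Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power laws are fitted to the degree counts of large graphs as though the degrees were an independent sample. We determine what this ignores for affine preferential attachment graphs with $n$ vertices and any fixed exponent $\beta>2$. Consider a window of degrees $[k,y)$ with $y/k\ge 1+1/\log n$, kept a sufficiently large power of $\log n$ away from both ends of $[1,n^{1/(\beta-1)}]$. For the counts in this window we find the likelihood ratio between the graph and an independent sample from its limiting degree law, up to a factor tending to one in probability. The two models are asymptotically indistinguishable if $y/k\to1$, contiguous if $y/k$ has a finite limit, and separated if $y/k\to\infty$. In the last case, the best test of a given attachment model against all independent sampling models at once has error probability $(y/k)^{-\kappa+o(1)}$, with $\kappa$ explicit.

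## 1. Introduction

A power law is usually fitted to a large graph through the plot $\{(\log x,\log H_n(x))\}$, where $H_n(x)$ counts the vertices of degree $x$. The theory of such fits, by regression or by maximum likelihood [Clauset et al. 09], generally treats the degrees as independent and identically distributed (iid). Abramson and Berg work in that model: they bound the position of the first empty cell, truncate the plot, and weight the remaining points [Abramson and Berg 09]. They note that the model omits the dependence in graph data, and that the power law itself has little mechanistic support.

This leaves two questions. Over how much of the plot can the degrees be treated as independent? Can the plot reveal how a graph was made, even against a competitor with exactly the same degree law? The second is a case of the validation problem raised in [Mitzenmacher 05]. We answer both for the standard growth model.

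Fix an integer $m\ge1$ and a real $\delta>-m$. Start with two vertices joined by $m$ edges. Each of the vertices $3,\dots,n$ sends $m$ edges, one at a time, to older vertices. A target is chosen with probability proportional to its *weight*, which is its current degree plus $\delta$. The case $\delta=0$ is the model of [Barabási and Albert 99]. With $r=m+\delta$ and $\alpha=2+\delta/m$, the limiting degree law is

$$f(x)=\frac{\alpha\Gamma(r+\alpha)}{\Gamma(r)}\,\frac{\Gamma(x+\delta)}{\Gamma(x+\delta+\alpha+1)},\qquad x\ge m.$$

Its exponent is $\beta=\alpha+1$, and the largest degree has order $n^{1/\alpha}$.

Let $P_n$ be the law of $(H_n(x):k\le x<y)$ for this graph, where the integers $k,y$ depend on $n$. Let $Q_n^\phi$ be the law of the same counts for $n$ iid draws from a distribution $\phi$, and put $Q_n=Q_n^f$. Our purpose is to compute $dP_n/dQ_n$.

Finitely many fixed degree counts are known to be jointly asymptotically normal [Janson 05, Resnick and Samorodnitsky 16, Baldassarri and Bet 21]. For the tree with $\delta=0$, counts of growing degree are concentrated [Brightwell and Luczak 12]. Krapivsky and Redner predict the positions of holes in the plot by assuming independent Poisson counts, and ask for a justification [Krapivsky and Redner 13].

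The closest result we know is the functional central limit theorem for tail counts given in [Wang 26], building on work cited there. Its covariance is the integrated form of our matrix $I-K$, and it already shows that the variances differ from the iid ones. A weak limit of that kind does not control individual cells, so it cannot show that the models agree for every statistic, or bound what a test can achieve. For this we need a total variation approximation of polynomially many counts, most of which may be zero.

## 2. The Correlation of the Counts and Its Spectrum

Throughout, $\ell=\log n$ and $L=\log(y/k)$. Positive constants $c,C$ depend only on $m$, $\delta$, and the order of any moment being taken. Put

$$\lambda_x=nf(x),\qquad z_x=\frac{H_n(x)-\lambda_x}{\sqrt{\lambda_x}},\qquad \nu=r+\frac\alpha2,\qquad c_0=\frac{1+1/m}{\Gamma(r)\Gamma(r+\alpha)},$$

and define the matrix

$$K(x,x')=c_0\Gamma(2\nu)\,\frac{(xx')^{\nu-1/2}}{(x+x')^{2\nu}},\qquad k\le x,x'<y.$$

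On the logarithmic axis this is a convolution: $K(x,x')=(xx')^{-1/2}\mathcal K(\log x-\log x')$, where $\mathcal K(t)=c_0\Gamma(2\nu)(2\cosh(t/2))^{-2\nu}$. By the beta integral, the Fourier transform of $\mathcal K$ is

$$\sigma(\omega)=c_0|\Gamma(\nu+i\omega)|^2 .$$

Log-convexity gives $\sigma(0)\le c_0\Gamma(r+1)\Gamma(r+\alpha-1)=1$, with equality exactly when $\beta=3$. The product formula for $\Gamma$ then gives

$$0<\sigma(\omega)\le(1+\omega^2/\nu^2)^{-1}.\tag{2.1}$$

Write $\sigma_1\ge\sigma_2\ge\cdots$ for the eigenvalues of $K$, and $\mathcal K_L$ for the operator with kernel $\mathcal K(t-t')$ on an interval of length $L$.

**Lemma 2.1.** *Suppose $\ell^5\le k<y\le n$ and $n\to\infty$.*

*(a) Eventually $0\le K\le(1-c(1+L)^{-2})I$. Also $\operatorname{tr}K\sim L\mathcal K(0)$.*

*(b) If $L\to L_0\in(0,\infty)$, then $(\sigma_i)$ converges, in the norm of summable sequences, to the eigenvalues of $\mathcal K_{L_0}$.*

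*(c) If $L\to\infty$, then $L^{-1}\log\det(I-K)\to\frac1{2\pi}\int_{\mathbb R}\log(1-\sigma(\omega))\,d\omega$.*

*Proof.* Nonnegativity follows from $\Gamma(2\nu)(x+x')^{-2\nu}=\int_0^\infty t^{2\nu-1}e^{-tx}e^{-tx'}dt$. Identify the coordinate $x$ with the normalized indicator of $[\log x,\log(x+1))$. Then $K$ has kernel $\mathcal K(t-t')(1+O(1/k))$. This gives the trace, and shows that $\|K-\mathcal K_L\|=O(1/k)$.

A function supported on an interval of length $L$ has at most half of its Fourier energy in $|\omega|\le\pi/(2L)$. With (2.1), this proves (a). In (b), the individual eigenvalues and their sum converge, so Scheffé's lemma applies.

Part (c) is a version of the determinant limit in [Kac 54]. Since $\mathcal K>0$, the quantity $L^{-1}\operatorname{tr}\mathcal K_L^j$ is at most $\frac1{2\pi}\int\sigma^j$, and it tends to this value for fixed $j$. In the series $-\log\det(I-K)=\sum_j\operatorname{tr}K^j/j$, the terms with $j>\ell^4$ total $o(1)$ by (a). For the others, $\operatorname{tr}K^j=(1+o(1))\operatorname{tr}\mathcal K_L^j$ uniformly. By (2.1), $\log(1-\sigma)$ is integrable, so dominated convergence finishes the proof. □

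## 3. The Main Theorem

**Theorem 3.1.** *Fix $m\ge1$ and $\delta>-m$. There is a constant $A=A(m,\delta)$ such that, if*

$$k\ge(\log n)^A,\qquad k\Big(1+\frac1{\log n}\Big)\le y\le\frac{n^{1/\alpha}}{(\log n)^A},\tag{3.1}$$

*then under $P_n$,*

$$\log\frac{dP_n}{dQ_n}=-\frac12\log\det(I-K)-\frac12z^{\mathsf T}K(I-K)^{-1}z+o_P(1).\tag{3.2}$$

*On a suitable probability space, with $G_i$ independent standard normal variables, this equals*

$$\frac12\sum_i\big(-\log(1-\sigma_i)-\sigma_iG_i^2\big)+o_P(1).\tag{3.3}$$

**Remark 3.2.** (a) The window may cover all but a vanishing fraction of the logarithmic axis. In particular it may extend far beyond $n^{1/\beta}$, where almost all cells are empty and the $z_x$ are far from normal.

(b) We make no claim about the untrimmed plot. It carries a further constraint, since the degrees of the graph have a fixed sum.

We prove the theorem from a description of $P_n$ at two scales. Put $h=1/\lceil\ell^{2\alpha+7}\rceil$ and $\Xi=\ell^A$. Call a quantity *negligible* if it is $O(h^{-C}\Xi^{-c})$, with $c,C$ independent of $A$. Only finitely many such bounds occur, and $A$ is chosen to make them all $o(1)$.

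Divide the window into $d\le\ell/h$ integer intervals $B$, called *blocks*, of logarithmic length between $h$ and $3h$. Let $x_B$ be the left end of $B$, and set

$$N_B=nx_B^{-\alpha},\qquad\lambda_B=\sum_{x\in B}\lambda_x,\qquad T_B=\sum_{x\in B}H_n(x),\qquad X_B=\frac{T_B-\lambda_B}{\sqrt{\lambda_B}}.$$

Then $\lambda_B\asymp hN_B$ and $\Xi\le N_B\le n/\Xi$. The vectors $e_B(x)=1_B(x)\sqrt{\lambda_x/\lambda_B}$ are orthonormal, and $X_B=e_B^{\mathsf T}z$. Let $\Pi$ project onto their span, and put $\Sigma_{BB'}=e_B^{\mathsf T}(I-K)e_{B'}$. By Lemma 2.1, $c\ell^{-2}I\le\Sigma\le I$.

**Proposition 3.3.** *Assume (3.1), with $A$ sufficiently large.*

*(a) Let the $U_B$ be uniform on $(-\frac12,\frac12)$, independent of each other and of the graph. The law of $\tilde X=(X_B+U_B/\sqrt{\lambda_B})_B$ is within total variation distance $o(1)$ of $\mathcal N(0,\Sigma)$.*

*(b) The law $P_n$ changes by $o(1)$ in total variation if, given $T$, the points in each block $B$ are placed afresh, independently, according to $f(\cdot\mid B)$.*

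The proposition is proved in Section 5.

*Proof of Theorem 3.1.* If two discrete laws are within $o(1)$ in total variation, the ratio of their mass functions tends to one in probability. The conditional law in (b) is that of $Q_n$, so

$$dP_n/dQ_n=(1+o_P(1))\,P_n(T)/Q_n(T).$$

By (a), $|X|\le1/h$ with probability tending to one, and $P_n(T)$ may be replaced by the Gaussian mass of the unit cube about $T$. When $|X|\le1/h$, the logarithm of the Gaussian density varies negligibly on that cube.

Next let $\phi$ be any law for which the numbers $\xi_B=(n\phi(B)-\lambda_B)/\sqrt{\lambda_B}$ satisfy $\max|\xi_B|\le2/h$. Its mass in the window is $O(k^{-\alpha})$. Stirling's formula for the multinomial gives, uniformly in such $\phi$ and in $|X|\le1/h$,

$$Q_n^\phi(T)=(1+o(1))\,e^{-|X-\xi|^2/2}\prod_B(2\pi\lambda_B)^{-1/2}.\tag{3.4}$$

Taking $\phi=f$, we obtain

$$\frac{dP_n}{dQ_n}=(1+o_P(1))\Lambda(X),\qquad\Lambda(X)=(\det\Sigma)^{-1/2}\exp\big(-\tfrac12X^{\mathsf T}(\Sigma^{-1}-I)X\big).\tag{3.5}$$

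This is (3.2) with $\Pi K\Pi$ in place of $K$. Coupling $\tilde X$ with $\Sigma^{1/2}G$ gives (3.3) with the same replacement.

It remains to remove $\Pi$. Within a block, $K(x,x')=\mathcal K(0)(xx')^{-1/2}(1+O(h^2))$, and $x^{-1/2}$ is proportional to $e_B(x)$ up to a factor $1+O(h)$. Hence

$$\sum_{x\in B}K(x,x)-e_B^{\mathsf T}Ke_B=O(h^3).$$

Summing gives $\|(I-\Pi)K^{1/2}\|_{\rm HS}^2\le Ch^2L$, so $K-\Pi K\Pi$ has trace norm $O(h\ell)$. The eigenvalues therefore differ by $O(h\ell)$ in total, and the log determinants by $O(h\ell^3)$. The matrices of the two quadratic forms differ by $O(h\ell^5)$ in trace norm.

By Proposition 3.3 we may take $T$ to be a rounded Gaussian, with points placed as in (b). Given $T$, on $\{|X|\le1/h\}$, the vector $(I-\Pi)z$ is centered with covariance at most $2I$. Thus $\mathrm E[zz^{\mathsf T};|X|\le1/h]\le CI$, and the quadratic forms differ by $O_P(h\ell^5)=o_P(1)$. □

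## 4. An Explicit Rate of Separation from Independent Sampling

Define the positive, finite constant

$$\kappa=\frac1{4\pi}\int_{\mathbb R}\big[-\log(1-\sigma(\omega))-\sigma(\omega)\big]\,d\omega.$$

**Theorem 4.1.** *Fix $m,\delta$ and assume (3.1).*

*(a) If $y/k\to1$, then $d_{\rm TV}(P_n,Q_n)\to0$.*

*(b) If $y/k$ has a limit in $(1,\infty)$, then $P_n$ and $Q_n$ are mutually contiguous, and $d_{\rm TV}(P_n,Q_n)$ has a limit in $(0,1)$.*

*(c) If $y/k\to\infty$, then for every fixed $\gamma\in(0,1)$,*

$$\min_{\mathcal E:\,P_n(\mathcal E)\ge\gamma}\ \sup_\phi Q_n^\phi(\mathcal E)=(y/k)^{-\kappa+o(1)}.$$

*The supremum is over all laws on the nonnegative integers. The same formula holds for $\phi=f$ alone.*

*Proof.* In (a), $\sum\sigma_i\to0$, so (3.3) tends to zero.

In (b), Lemma 2.1 shows that (3.3) converges in law to a finite, nonconstant variable $\Theta$ of the same form. Since $\mathrm Ee^{sG_i^2/2}=(1-s)^{-1/2}$ for $s<1$, we have $\mathrm Ee^{-\Theta}=1$. Le Cam's first lemma gives mutual contiguity, and the distance tends to $\mathrm E(1-e^{-\Theta})_+\in(0,1)$.

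In (c), $\sum\sigma_iG_i^2=\operatorname{tr}K+O_P(\sqrt L)$. Lemma 2.1 now shows that $L^{-1}\log(dP_n/dQ_n)\to\kappa$ under $P_n$. Hence $P_n(\mathcal E)\ge\gamma$ forces $Q_n(\mathcal E)\ge e^{-(\kappa+o(1))L}$.

For the upper bound we claim that

$$\sup_\phi\mathrm E_\phi[\Lambda(X);\,|X|\le1/h]\le1+o(1).\tag{4.1}$$

If $\max|\xi_B|>2/h$, Bernstein's inequality gives $Q_n^\phi(|X|\le1/h)\le2e^{-c/h^2}$, whereas $\Lambda\le e^{C\ell^3}$. Otherwise (3.4) bounds the expectation by $1+o(1)$ times

$$\mathrm E\,\Lambda(G+\xi)=\exp\big(-\tfrac12\xi^{\mathsf T}(I-\Sigma)\xi\big)\le1.$$

This proves (4.1). For $\varepsilon>0$, take $\mathcal E=\{|X|\le1/h,\ \Lambda(X)\ge e^{(\kappa-\varepsilon)L}\}$. Then $P_n(\mathcal E)\to1$ by (3.5), and Markov's inequality bounds $\sup_\phi Q_n^\phi(\mathcal E)$ as required. □

The test accepts preferential attachment when the plot follows its expected curve more closely than an independent sample would. Tuning or mixing the sampling law cannot imitate this. On the widest permitted window the error is $n^{-\kappa/\alpha+o(1)}$. For the Barabási–Albert tree, $\sigma(\omega)=\pi\omega(1+\omega^2)/\sinh\pi\omega$, and numerically $\kappa\approx0.29$.

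## 5. A Proof of the Approximations Used in the Main Theorem

We reveal the final degrees $D_v$ from the youngest vertex to the oldest. They interact only through a running total. We show that this feedback can be made blind to positions within blocks, and to a sparse set of vertices, at a vanishing cost in total variation. The sparse set smooths the block counts, giving Proposition 3.3(a). Blindness within blocks leads to (b).

### 5.1. The Degrees in Reverse Order of Birth

The total weight at time $v$ is $s_v=m\alpha v-2m$. We use the Pólya urn representation of [Berger et al. 14]; see [van der Hofstad 24, Chapter 5] for all $\delta>-m$. Take independent $\psi_v\sim\text{Beta}(r,s_v-r)$ for $v\ge2$, and $\psi_1=1$. Given these, each edge of vertex $t$ independently examines $v=t-1,t-2,\dots$, and stops at $v$ with probability $\psi_v$.

Let $Z_v=\sum_{u\le v}(D_u+\delta)$. Then $Z_v-s_v$ edges examine $v$, so

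$$Z_n=s_n,\qquad D_v-m\sim\text{Bin}(Z_v-s_v,\psi_v),\qquad Z_{v-1}=Z_v-D_v-\delta.$$

Call a quantity indexed by $v$ *predictable* if it is determined by $(D_u)_{u>v}$. Let $\mu_v$ be the conditional law of $D_v$ given these degrees. We write $\mu G$ for the mean of a function $G$ under a law $\mu$, and $\|\cdot\|_j$ for the $L^j$ norm of a random variable. Put

$$p_v=\prod_{t=v}^{n-1}\Big(1+\frac m{s_t}\Big)^{-1}=\Big(\frac vn\Big)^{1/\alpha}\big(1+O(1/v)\big),\qquad \bar Z_v=\mathrm EZ_v=\frac{s_v}{p_v},\qquad\theta_v=\frac{Z_v}{\bar Z_v}-1.$$

We compare $\mu_v$ with the negative binomial laws

$$q^p(x)=\frac{\Gamma(x+\delta)}{\Gamma(r)(x-m)!}p^r(1-p)^{x-m},\qquad q_v=q^{p_v},\qquad q_{v,\theta}=q^{p_v/(1+\theta)}.$$

Let $v_0=\lceil\Xi^{\min(r,1)/3}\rceil$, $v_1=\lfloor n/8^\alpha\rfloor$, and $V=\{v:v_0<v\le v_1\}$. Then $p_v\le1/4$ on $V$, and $v_0(yp_{v_0})^r$ is negligible. Write $\bar D_v$ for the mean of $q_v$, and $\tau_v=p_v/(1-p_v)$. For $v\in V$ and $|\theta|\le1/2$, differentiation gives

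$$\begin{gathered}q_{v,\theta}(x)\propto q_v(x)e^{t_v(\theta)x},\qquad t_v(\theta)=\tau_v\theta+O(p_v\theta^2),\\ \partial_\theta\log q_{v,\theta}(x)\big|_{\theta=0}=\tau_v(x-\bar D_v),\qquad|\partial_\theta^2\log q_{v,\theta}(x)|\le C(1+p_vx).\end{gathered}\tag{5.1}$$

For $x$ in the window we also have

$$|(p\partial_p)^jq^p(x)|\le Cx^{-1}(px)^re^{-px/2},\qquad j=0,1,2.\tag{5.2}$$

The beta integral gives $\lambda_x=\int_0^nq^{(u/n)^{1/\alpha}}(x)\,du$. Comparing sum and integral by (5.2), we get

$$\sum_{v\in V}q_v(x)=\lambda_x+O(1/x).\tag{5.3}$$

**Lemma 5.1.** *(a) The exponential moment $\mathrm Ee^{p_v(D_v+\delta)/2}$ is at most $2^r$, both in the graph and under $q_v$. For each $j\ge2$, $\|\theta_v\|_j\le Cv^{-1/2}$.*

*(b) For $v\in V$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\mu_v\|q_{v,\theta_v})\le Cv^{-2}$. The Hellinger distance $\eta_v=\{\sum_x(\sqrt{\mu_v(x)}-\sqrt{q_v(x)})^2\}^{1/2}$ satisfies $\|\eta_v\|_j\le Cv^{-1/2}$.*

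*(c) With probability tending to one, no vertex outside $V$ has its degree in the window.*

*Proof.* (a) An edge added when the eligible weight is $s$ multiplies the $j$th rising factorial moment of a vertex's weight by $1+j/s\le(1+1/s)^j$. So $\mathrm E(D_v+\delta)_j\le(r)_jp_v^{-j}$, and equality holds under $q_v$. This gives the exponential moment.

Put $Y_u=D_u-\sum_xx\mu_u(x)$. The conditional mean of $D_u+\delta$ is $rZ_u/s_u$, whence

$$\theta_v=-\sum_{u>v}Y_u/\bar Z_{u-1}.\tag{5.4}$$

These martingale differences have norm $O(1/u)$, and Burkholder's inequality applies.

(b) After subtracting $m$, the law $q_{v,\theta_v}$ is Poisson with mean $(Z_v-s_v)\psi$, where $\psi$ is gamma with shape $r$ and rate $s_v$. The divergence of a binomial with success probability $\psi$ from the Poisson law of the same mean is at most $\psi^2/(1-\psi)$ [Kontoyiannis et al. 05, Theorem 1]. At $\psi=\psi_v$ this has expectation $O(v^{-2})$.

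With $s=s_v$ and $\Psi=\Gamma'/\Gamma$, the divergence of the beta mixing law from the gamma one is

$$\log\frac{\Gamma(s)}{\Gamma(s-r)s^r}-(s-r-1)\big(\Psi(s)-\Psi(s-r)\big)+r=O(s^{-2}),$$

since the terms $\pm r(r+1)/(2s)$ cancel. The chain rule proves the first assertion. By (5.1), the Fisher information in $\theta$ is bounded on $|\theta|\le1/2$. Hence $\eta_v\le C(|\theta_v|+1/v)$, a bound that is trivial when $|\theta_v|>1/2$.

(c) By (a), the vertices $v>v_1$ contribute probability at most $Cne^{-ck}$. The degree of each vertex evolves as the same monotone Markov chain, so $D_v$ stochastically dominates $D_{v_0}$ for $v\le v_0$. A binomial tail bound gives

$$\Pr[D_{v_0}<y]\le\Pr[\theta_{v_0}<-\tfrac12]+\Pr[\psi_{v_0}<8y/\bar Z_{v_0}]+e^{-y/4}\le Cv_0^{-2}+C(yp_{v_0})^r+e^{-y/4}.$$

This is $o(1/v_0)$. □

From now on $H_n$ and $T$ count only vertices in $V$, and sums over vertices are restricted to $V$. By Cauchy–Schwarz,

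$$|\mu_vG-q_vG|\le\eta_v\{2\mu_v|G|^2+2q_v|G|^2\}^{1/2}.\tag{5.5}$$

**Lemma 5.2.** *Let $j\ge2$ and let the real variables $a_v$ be predictable. Let the $G_v$ be deterministic functions into a Euclidean space, with $q_vG_v=0$ and $\|G_v(D_v)\|_{3j}+(q_v|G_v|^2)^{1/2}\le\gamma_v$. Then*

$$\Big\|\sum_va_vG_v(D_v)\Big\|_j\le C\sqrt\ell\,\Big(\sum_v\|a_v\|_{3j}^2\gamma_v^2\Big)^{1/2}.$$

*Proof.* Apply Burkholder's inequality, whose constant is independent of dimension, to $\sum a_v(G_v(D_v)-\mu_vG_v)$. By (5.5) and Hölder's inequality, the remaining sum has norm at most $C\sum\|a_v\|_{3j}\gamma_vv^{-1/2}$. Now use Cauchy–Schwarz. □

### 5.2. A Surrogate with Coarser Feedback

The *label* of a vertex is the block containing its degree, or the degree itself if this is outside the window. Call $v$ *marked* if it is a multiple of $h^{-2}$.

**Lemma 5.3.** *The law of $(D_v)_{v\in V}$ is within total variation distance $o(1)$ of a surrogate law with two properties.*

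*(i) Given all labels, the degrees are independent, and a vertex $v$ with label $B$ has law $q_v(\cdot\mid B)$.*

*(ii) The marked degrees have laws $q_v$, and are independent of each other and of the unmarked degrees.*

*Proof.* For marked $v$, put $\tilde D_v(x)=\bar D_v$ and $\iota_v=1$. For unmarked $v$, let $\tilde D_v(x)$ be the $q_v$-mean of the degree given the label of $x$, and put $\iota_v=h$. We suppress the argument when it is $D_v$, and write $R_v=D_v-\tilde D_v$. Both $R_v$ and $\tilde D_v-\bar D_v$ are centered under $q_v$. Lemma 5.2 applies to them with $\gamma_v=C\iota_v/p_v$ and $\gamma_v=C/p_v$, respectively.

To generate the surrogate, draw $\tilde Z_{v_1}$ from the law of $Z_{v_1}$. Given $\tilde Z_v$, put $\tilde\theta_v=\tilde Z_v/\bar Z_v-1$ and draw $D_v$ from

$$q'_v(x)\propto q_v(x)\exp\big(t_v(\tilde\theta_v)\tilde D_v(x)\big),$$

using $q_v$ instead if $|\tilde\theta_v|>1/2$. Then set $\tilde Z_{v-1}=\tilde Z_v-\tilde D_v-\delta$. Properties (i) and (ii) hold by construction.

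For the comparison, run the same recursion on the true degrees, starting from $\tilde Z_{v_1}=Z_{v_1}-S$. Take $S=0$ if $\alpha\le2$, and $S=\lfloor\sum_uR_u\rfloor$ if $\alpha>2$. Then

$$Z_v-\tilde Z_v=\begin{cases}-\sum_{u>v}R_u,&\alpha\le2,\\ \sum_{u\le v}R_u-\zeta,&\alpha>2,\end{cases}$$

where $\zeta\in[0,1)$ does not depend on $v$. The choice of $S$ makes the errors accumulate in the direction in which they stay small. Indeed, in either case the sum of $\iota_u^2p_u^{-2}$ over the indicated range is at most $Ch^2\ell vp_v^{-2}$. So Lemma 5.2 gives

$$\|\Delta_v\|_j\le Ch\ell v^{-1/2},\qquad\text{where }\Delta_v=\theta_v-\tilde\theta_v,\tag{5.6}$$

and also $S=o_P(\sqrt n)$. By fourth moments and a union bound, all $|\theta_v|$ and $|\tilde\theta_v|$ are at most $1/2$ with probability tending to one.

Include $(\psi_u)_{u>v_1}$ in both experiments, and let $\rho$ be the mass function of $Z_{v_1}$ given these variables. The map $(Z_{v_1},D)\mapsto(Z_{v_1}-S(D),D)$ is a bijection of the underlying lattice. After this change of variables, the log likelihood ratio of the true law to the surrogate is

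$$W=\log\frac{\rho(Z_{v_1})}{\rho(Z_{v_1}-S)}+\sum_v\log\frac{\mu_v(D_v)}{q_{v,\theta_v}(D_v)}+\sum_v\log\frac{q_{v,\theta_v}(D_v)}{q'_v(D_v)}.\tag{5.7}$$

The distance we seek is at most $\mathrm E(1-e^{-W})_+$. It therefore suffices to show $W\le o_P(1)$ under the true law.

Given the $\psi_u$, the variable $Z_{v_1}-s_{v_1}$ is a sum of independent indicators, with success probabilities $\prod_{v_1<u<t}(1-\psi_u)$. By the law of large numbers, with probability tending to one those with $t\ge n/2$ are bounded away from $0$ and $1$. The conditional variance then has order $n$. For a sum of independent indicators, the mass function differs uniformly from the matching normal density by $O(1/\text{variance})$; see [Pitman 97]. Since $S=o_P(\sqrt n)$, the first term of (5.7) is $o_P(1)$.

The second term is a log likelihood ratio with divergence $O(1/v_0)$, by Lemma 5.1(b). So it too is $o_P(1)$.

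For the third, Jensen's inequality applied to the normalizing constant gives $q'_v(D_v)\ge q_{v,\tilde\theta_v}(D_v)e^{-t_v(\tilde\theta_v)R_v}$. By (5.1), the $v$th summand is then at most

$$\tau_v\theta_vR_v+\tau_v\Delta_v(\tilde D_v-\bar D_v)+C|\Delta_v|(|\theta_v|+|\tilde\theta_v|)(1+p_vD_v)+C\tilde\theta_v^2p_v|R_v|.$$

The last two terms have total expectation $O(h\ell^2)$. By Lemma 5.2, the first sums to $O_P(h\ell)$. If $\alpha\le2$, then $\Delta_v$ is predictable, and the second sums to $O_P(h\ell^2)$.

If $\alpha>2$, put $A_u=\sum_{v>u}\tau_v(\tilde D_v-\bar D_v)/\bar Z_v$. This is predictable, and $\|A_u\|_j\le C\sqrt\ell\,p_uu^{-1/2}$ by Lemma 5.2. Changing the order of summation gives

$$\sum_v\tau_v\Delta_v(\tilde D_v-\bar D_v)=\sum_uA_uR_u+\sum_u\frac{\tau_uR_u(\tilde D_u-\bar D_u)}{\bar Z_u}-\zeta A_{v_0}.$$

The three terms are $O_P(h\ell^{3/2})$, $O_P(h\ell)$, and $O_P(\sqrt{\ell/v_0})$. Thus $W\le o_P(1)$ in both cases. □

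### 5.3. The Block Counts

We prove Proposition 3.3(a), first for smooth test functions and then in total variation.

Put $\dot q_v(B)=\partial_\theta q_{v,\theta}(B)|_{\theta=0}=\tau_v\operatorname{Cov}_{q_v}(1_B,D)$. By (5.1), Lemma 5.1(b), and Pinsker's inequality,

$$\mu_v(B)=q_v(B)+\theta_v\dot q_v(B)+O(\theta_v^2+1/v).$$

Sum over $v$, and use (5.3) and (5.4). The remainders total $O(\ell)$ in $L^1$. The contribution $\theta_{v_1}\sum_v\dot q_v(B)$ of the youngest vertices is $O(N_B/\sqrt n)$ in $L^1$. Hence, with an error negligible in $L^1$,

$$X=\sum_u\big(F_u(D_u)-\mu_uF_u\big),\tag{5.8}$$

where

$$F_{u,B}(x)=\frac{1_B(x)-c_u(B)x}{\sqrt{\lambda_B}},\qquad c_u(B)=\frac1{\bar Z_{u-1}}\sum_{v<u}\dot q_v(B).$$

For real $u>0$, let $g_B(u)=q^{(u/n)^{1/\alpha}}(B)$, with $g_B(u)=0$ for $u\ge n$. Define

$$\bar g_B(u)=\frac1u\int_0^ug_B,\qquad b_B=\bar g_B-g_B,\qquad w_B(u)=\min(1,N_B/u).$$

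For $u\in V$, (5.2) and a comparison of sum with integral give

$$q_u(B)=g_B(u)+O(1/u),\quad\dot q_u(B)=-\alpha ug_B'(u)+O(1/u),\quad\frac{c_u(B)}{p_u}=\frac{b_B(u)}m+O(\ell/u).$$

The three main terms are $O(w_B(u))$, with derivatives $O(w_B(u)/u)$. The errors are negligible multiples of $w_B(u)$, since $w_B(u)\ge v_0/u$. Also $\sum_uw_B(u)^2\le CN_B$.

The variance of $q_u$ is $r(1-p_u)/p_u^2$. Therefore $\sqrt{\lambda_B\lambda_{B'}}\sum_u\operatorname{Cov}_{q_u}(F_{u,B},F_{u,B'})$ equals

$$1_{B=B'}\lambda_B+\int_0^\infty\Big[-g_Bg_{B'}+\frac{\alpha u}m(b_Bg'_{B'}+b_{B'}g'_B)+\frac r{m^2}b_Bb_{B'}\Big]du,\tag{5.9}$$

up to a negligible multiple of $\sqrt{N_BN_{B'}}$. Here we dropped factors $1-p_u$, using $\sum p_uw_B(u)^2\le CN_B/k$. We also added the ranges $u\le v_0$ and $u>v_1$, on which $\int w_B^2\le v_0+CN_B^2/n$.

Since $(ub_B)'=-ug_B'$, integration by parts gives $\int u(b_Bg'_{B'}+b_{B'}g'_B)=-\int g_Bg_{B'}$. Since $b_Bb_{B'}=g_Bg_{B'}-(u\bar g_B\bar g_{B'})'$, we also have $\int b_Bb_{B'}=\int g_Bg_{B'}$. As $r/m=\alpha-1$, the integral in (5.9) is $-(1+1/m)\int g_Bg_{B'}$. The beta integral and Stirling's formula give

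$$\Big(1+\frac1m\Big)\int_0^nq^{(u/n)^{1/\alpha}}(x)\,q^{(u/n)^{1/\alpha}}(x')\,du=\sqrt{\lambda_x\lambda_{x'}}\,K(x,x')\big(1+O(1/k)\big).\tag{5.10}$$

Thus $\sum_u\operatorname{Cov}_{q_u}(F_u)-\Sigma$ is negligible.

By Lemma 5.1(a), $F_{u,B}$ has $L^4$ norm at most $C\lambda_B^{-1/2}w_B(u)$, both in the graph and under $q_u$. The sum of third absolute moments in (5.8) is therefore negligible. By (5.5), each entry of $\sum_u\mathrm E|\operatorname{Cov}_{\mu_u}(F_u)-\operatorname{Cov}_{q_u}(F_u)|$ is $O(h^{-1}v_0^{-1/2})$, which is also negligible.

Following Lindeberg, replace the martingale differences in (5.8), one at a time, by independent centered Gaussians with covariances $\operatorname{Cov}_{q_u}(F_u)$. Taylor's formula yields

$$|\mathrm E\Phi(\tilde X)-\mathrm E\Phi(\Sigma^{1/2}G)|\le(\text{negligible})\cdot\max_{1\le j\le3}\|\nabla^j\Phi\|_\infty.\tag{5.11}$$

We upgrade this by smoothing, a principle used for local limit theorems in [Röllin and Ross 15]. We need the following result [Valiant and Valiant 10, Theorem 4]. Consider a sum of at most $n$ independent vectors in $\mathbb Z^d$, each equal to zero or a coordinate vector, and let $s^2$ be the least eigenvalue of its covariance. Its total variation distance from the Gaussian with the same mean and covariance, rounded to $\mathbb Z^d$, is $O(d^{4/3}s^{-1/3}\ell^{2/3})$.

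In the surrogate, the marked vertices contribute such a sum $T''$, independent of $T-T''$. By (5.2) and (5.10), the covariance of $(T''_B/\sqrt{\lambda_B})_B$ differs negligibly from

$$h^2\Big(I-\frac m{m+1}(I-\Sigma)\Big)\ge\frac{h^2}{m+1}I.$$

Hence $s^2\ge ch^3\Xi$, and $T''$ is negligibly far from a rounded Gaussian. Adding $U$ undoes the rounding at a cost $O(d/s)$, by the $L^1$ Poincaré inequality on each unit cube. So $\tilde X$ is within $o(1)$ in total variation of a vector having an independent Gaussian summand with covariance at least $ch^2I$.

Translating that Gaussian by a vector $a$ changes its law by at most $C|a|/h$. Let $G'$ be an independent standard normal vector. Adding $h^3G'$ therefore changes the law of $\tilde X$ by $O(h^2\sqrt d)+o(1)=o(1)$. The same holds for $\Sigma^{1/2}G$. Finally, apply (5.11) to $\Phi(x)=\Pr[x+h^3G'\in\mathcal E]$, whose first three derivatives are $O(h^{-9})$ uniformly over Borel sets $\mathcal E$. This proves Proposition 3.3(a). □

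### 5.4. The Positions within Blocks

A vertex's position in its block still depends on its age. The next lemma shows that this dependence averages out when the vertices are unnamed. Sharper bounds of this type appear in [Han and Niles-Weed 24], but an elementary one suffices here.

**Lemma 5.4.** *Take $N$ independent points with laws $(1+a_i)\phi$ on a finite set. The divergence of their histogram from that of $N$ iid draws from $\phi$ is at most*

$$\frac1N\Big\|\sum_ia_i\Big\|^2+(1+\log N)\max_i\|a_i\|^2,$$

*with norms in $L^2(\phi)$.*

*Proof.* Reveal the points in uniformly random order. Given the indices and values already seen, the next point has law $(1+\bar a)\phi$, where $\bar a$ averages the $j$ remaining $a_i$. Its divergence from $\phi$ is at most $\|\bar a\|^2$. The remaining indices form a uniform $j$-subset, so

$$\mathrm E\|\bar a\|^2\le N^{-2}\Big\|\sum_i a_i\Big\|^2+j^{-1}\max_i\|a_i\|^2.$$

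Sum over $j$, using the chain rule and convexity of divergence. Passing to the histogram cannot increase the divergence. □

To prove Proposition 3.3(b), put $a_{v,B}=q_v(\cdot\mid B)/f(\cdot\mid B)-1$ when $p_vx_B\le\ell^2$, and $a_{v,B}=0$ otherwise. By Lemma 5.1(a), with probability tending to one no vertex $v$ has a label $B$ of the latter kind. For pairs of the former kind, $\log(q_v/f)$ varies by $O(h\ell^2)$ on $B$. Thus

$$\sup|a_{v,B}|\le Ch\ell^2,\qquad\lambda_B\ge chv\ell^{-2\alpha}.$$

For $x\in B$, let $G_v(x)=\lambda_B^{-1/2}a_{v,B}$, regarded as an element of $\bigoplus_BL^2(f(\cdot\mid B))$. Put $G_v(x)=0$ outside the window. Then $|G_v|\le C\ell^{2+\alpha}\sqrt{h/v}$, and Lemma 5.2 gives

$$\Big\|\sum_v\big(G_v(D_v)-q_vG_v\big)\Big\|_2\le C\ell^{3+\alpha}\sqrt h\longrightarrow0.$$

The $B$-component of $\sum_vq_vG_v$, evaluated at $x$, is

$$\lambda_B^{-1/2}\sum_{v:\,p_vx_B\le\ell^2}\Big(\frac{q_v(x)}{f(x\mid B)}-q_v(B)\Big)=O(\lambda_B^{-1/2}),$$

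by (5.2) and (5.3). This is negligible, so $\sum_vG_v(D_v)=o_P(1)$. By Proposition 3.3(a), we also have $T_B\ge\lambda_B/2$ for every $B$ with probability tending to one.

These statements concern only labels, and they transfer to the surrogate by Lemma 5.3. There, condition on the labels and apply Lemma 5.4 in each block. With probability tending to one, the divergence from independent placement according to the laws $f(\cdot\mid B)$ is at most

$$2\Big|\sum_vG_v(D_v)\Big|^2+Cdh^2\ell^5=o_P(1).$$

Pinsker's inequality and averaging over the labels prove (b) for the surrogate. Lemma 5.3 carries it back to the graph. This completes the proof of Proposition 3.3. □
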